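\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hr}{\hat\rho}
\newcommand{\up}{{\uparrow}}

\title{Manipulation-Proof Risk Sharing in Financial Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a network of debts and credit default swaps (CDSs), a bank may profit from forgiving a debt or from giving money away. We study which ways of sharing risk remain available when such profits are ruled out, in the model with payment priorities and no default costs. Call a system \emph{covered} if every CDS insures a debt held by its buyer and every reference entity pays its creditors proportionally. In a covered system, no coalition can profit from donations, or from claims waived by members that remain solvent.

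Our main result characterizes the risk-sharing rules that covered systems can approximate arbitrarily well, given any number of auxiliary banks. They are the rules that never increase the total value of the claims, for any valuation by a submodular Choquet integral. Plain debts with two priority classes already generate all of them. With at most two risky banks, these are all the rules that manipulation-proof systems can provide. With three risky banks this is false: there is a manipulation-proof system with naked CDSs that no covered system can approximate. Finally, no catalogue of monotone, money-conserving contracts with a bounded number of incoming payments closes this gap, even if the contracts are combined in cycles.
\end{abstract}

\section{Introduction}

Banks sign contracts in order to pass risk to each other. Some of them hold assets of uncertain value, and the network of contracts decides who ends up with the proceeds. Debts split these proceeds by proportion and by priority. Credit default swaps (CDSs) add payments that depend on the default of a third bank.

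Papp and Wattenhofer \cite{PW} showed that such networks can create perverse incentives. A bank may raise its own payoff by cancelling a debt that it is owed, or by donating to another bank. Two banks with such opportunities can end up in a prisoner's dilemma or a dollar auction. The examples use \emph{naked} CDSs, whose buyers do not hold the insured debt, so the obvious remedy is to allow only \emph{covered} CDSs. This raises two questions. Does the remedy work? And does it only remove manipulable arrangements, or does it also remove harmless ones?

In this paper we answer both questions, in the model of \cite{PW}, which has priorities and no default costs. We call a system \emph{manipulation-proof} if no coalition can profit from donations, or from claims waived by members that remain solvent. We describe what a system does by its \emph{sharing rule}, which maps the asset values of $n$ risky banks to the gains of $m$ investors. A class of systems \emph{replicates} a rule if it approximates the rule arbitrarily well on every bounded range, using any number of auxiliary banks.

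We first show that the remedy works, provided that reference entities pay their creditors proportionally. This condition cannot be dropped, so we make it part of the definition of a covered system.

Our main contribution is an exact description of what covered systems can do (Theorem \ref{th:main}). They replicate a rule if and only if the rule satisfies an inequality for every submodular function on a finite set of scenarios. The same rules are replicated by debts with two priority classes and no CDSs at all. Moreover, nothing is added by allowing every conceivable contract that redistributes two incoming payments monotonically. In this sense, the priority model of \cite{PW} is universal for such contracts.

We then compare this with manipulation-proof systems in general, which replicate exactly the monotone rules (Theorem \ref{th:naked}). For at most two risky banks the two classes of rules coincide, so the restriction to covered systems costs nothing. For three risky banks they differ (Theorem \ref{th:three}). For many risky banks, there are monotone claims that pay 0 or 1, and on which every covered system errs by almost $\frac12$ (Theorem \ref{th:many}).

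Finally, a regulator might hope to recover the lost rules by approving further types of contracts, each of them monotone. We show that this fails whenever the number of incoming payments per contract is bounded, even if the list of approved types is infinite (Theorem \ref{th:arity}).

\section{Related Work}

The clearing model for debts is due to Eisenberg and Noe \cite{EN}, who showed that payoffs do not depend on the choice of solution. Schuldenzucker, Seuken and Battiston \cite{SSB1} added CDSs, and showed that excluding naked CDSs restores the monotonicity of clearing. Theorem \ref{th:covered} is in the same spirit. Much of the later work studies the complexity of clearing \cite{SSB2,DHK,Cer}. We borrow from it the idea of using banks as gates of a circuit.

Besides \cite{PW}, strategic behavior has been studied for the choice of payment priorities \cite{BHS,KKZ1,HW} and for debt forgiveness under default costs \cite{KKZ2}. These papers analyze the games induced by a given network. To our knowledge, the sharing rules that debts, priorities and covered CDSs can generate have not been characterized before. The use of monotonicity as a safeguard against manipulated cash flows is classical in security design \cite{Innes}. The fact that monotone, sum-preserving maps are $\ell_1$-nonexpansive is due to Crandall and Tartar \cite{CT}.

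The closest mathematical work lies outside finance. Robere and Zuiddam \cite{RZ} proved a duality between amortized or catalytic comparator circuits and submodular complexity measures. Section \ref{sec:debts} uses the same kind of duality, with cycles of debts in the role of their catalysts. Theorem \ref{th:many} imports a lower bound of Pitassi and Robere \cite{PR} for Razborov's rank measure \cite{Raz}.

\v{Z}ivn\'y, Cohen and Jeavons \cite{ZCJ} studied which submodular functions are expressible by graph cuts. In our terms, they found a monotone Boolean rule with five arguments that violates a submodular inequality. Together with Theorem \ref{th:main}, this would give a separation with five risky banks. We show that the exact threshold is three. The use of hidden variables in Section \ref{sec:arity} also comes from this area.

Hyvernat \cite{Hyv} proved that increasing contractive Boolean operators are not finitely generated under exact composition. Theorem \ref{th:arity} is a statement of this kind that also allows divisible money, cycles, outside capital and approximation. In contrast, Holroyd, Levine and Winkler \cite{HLW} showed that a few simple gates emulate all finite abelian processors. One of their gates copies its input, which cannot be done with money.

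\section{Financial system model}

We write $t^+=\max(t,0)$, and $|x|$ for the sum of the coordinates of a nonnegative vector $x$. Vectors are compared coordinatewise, and $x\vee y$ is their coordinatewise maximum.

\subsection{Contracts and solutions}

A system consists of a finite set $V$ of banks with external assets $e_v\ge0$, and of contracts between distinct banks. Each contract has a debtor, a creditor, a weight $\delta$ and a priority class $\pi\in\{1,\dots,P\}$, where class 1 is paid first. A \emph{debt} creates a liability of $\delta$. A \emph{CDS} refers to a third bank $w$, its \emph{reference entity}, and creates a liability of $\delta(1-r_w)$.

The assets $a_u$ of a bank $u$ are $e_u$ plus its incoming payments. Its liabilities in class $\pi$ are $l_u^\pi$, and their sum is $l_u$. Its \emph{recovery rate} is $r_u=1$ if $a_u\ge l_u$. Otherwise $u$ is in default and $r_u=a_u/l_u$. Of each liability in class $\pi$, it pays the fraction
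\[
\varphi_u^\pi=\begin{cases}1,&\text{if } a_u\ge l_u^1+\dots+l_u^\pi,\\[2pt]
(a_u-l_u^1-\dots-l_u^{\pi-1})^+/\,l_u^\pi,&\text{otherwise,}\end{cases}
\]
where $0/0=0$. Its \emph{payoff} is $q_u=(a_u-l_u)^+$. Thus the fractions of $u$ have the pattern $(1,\dots,1,\varphi,0,\dots,0)$, and $q_u>0$ only if they all equal 1. A \emph{solution} is a choice of payments and recovery rates that satisfies these rules. In every solution, $\sum_v q_v=\sum_v e_v$.

A bank \emph{pays proportionally} if all its outgoing contracts are in one class. The fraction it pays is then its recovery rate. A system is \emph{covered} if every reference entity $w$ pays proportionally, and for every bank $v$, the total weight of the CDSs on $w$ held by $v$ is at most the debt that $w$ owes to $v$. In particular, every system without CDSs is covered.

\subsection{Actions of a coalition}

We let a coalition $C\subseteq V$ combine the actions of \cite{PW}. Its members may \emph{waive} claims, by lowering the weights of their incoming contracts. Their owners may also \emph{donate} a vector $d\in\R_+^V$, which is added to the external assets at a cost of $|d|$. This includes investing in their own banks.

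An \emph{outcome} of the action is a solution of the modified system in which no bank that waived a claim is in default. Without this condition, a defaulting bank could simply give away the money of its creditors. For the same reason, priorities are fixed by contract. A single bank cannot create a better solution by changing its own priorities in any case \cite{PW}.

A system $S$ is \emph{manipulation-proof} if
\[
\sum_{v\in C}q'_v-|d|\ \le\ \sum_{v\in C}q_v
\]
for every solution of $S$ with payoffs $q$, every coalition $C$, and every outcome $q'$ of an action of $C$. The empty action shows that all solutions of such a system have the same payoffs. We write $S+d$ for the system obtained from $S$ by the donation $d$.

\begin{lemma}\label{lem:donate}
If $S$ is manipulation-proof, then $q'\ge q$ for every $d\ge0$ and all solutions of $S$ and $S+d$, with payoffs $q$ and $q'$. The converse holds if all reference entities pay proportionally.
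\end{lemma}

\begin{proof}
A donation raises the total payoff by exactly $|d|$. So if it harms a bank $w$, then the coalition $V\setminus\{w\}$ profits from it. If it harms nobody, then no coalition gains more than $|d|$.

It remains to replace waivers by donations. Take an outcome, and a contract from $u$ to $v$ in class $\pi$ whose weight was lowered. Let $y$ be the waived liability at the recovery rates of the outcome. Restore the weight, donate $\varphi_u^\pi y$ to $u$, and let $u$ pay this amount to $v$. Do this for all such contracts.

Every bank now pays the same fractions as before, and these still obey the priority rule. The recovery rates of the reference entities are unchanged, since these banks pay proportionally. The extra payments go to solvent members of $C$, who keep them. We obtain the outcome of a pure donation, in which the cost and the payoff of $C$ have grown by the same amount.
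\end{proof}

\subsection{Sharing rules}

A \emph{sharing rule} with $n$ arguments is a map $f:\R_+^n\to\R_+^m$ with $|f(x)|=|x|$. It is \emph{monotone} if $x\le y$ implies $f(x)\le f(y)$. Examples are proportional division, division into a senior and a junior tranche, and $(x_1,x_2)\mapsto(\max(x_1,x_2),\min(x_1,x_2))$.

Consider a system $S$ with $n$ \emph{risky banks} and $m$ \emph{investors}, all distinct, and any number of further banks. Let $S(x)$ be the system in which $x_i$ is added to the external assets of risky bank $i$. Suppose that for all $x\in[0,M]^n$, the system $S(x)$ has a solution, and all its solutions have the same payoffs $q(x)$. The \emph{gain} of bank $v$ is $g_v(x)=q_v(x)-q_v(0)$. We say that $S$ \emph{implements $f$ with error $\varepsilon$} on $[0,M]^n$ if the gains of the investors satisfy
\[
\sum_{j=1}^m|g_j(x)-f_j(x)|\le\varepsilon\qquad\text{for all }x\in[0,M]^n.
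\]
A class of systems \emph{replicates} $f$ if it contains such a system for all $M,\varepsilon>0$. For manipulation-proof systems, we require that $S(x)$ is manipulation-proof for every $x\in[0,M]^n$.

A monotone rule that is given on a finite product grid containing the origin extends to $\R_+^n$. We split each cell into the simplices spanned by its increasing edge paths, interpolate linearly, and give any amount beyond the grid to the first investor. On each simplex, every partial derivative is a difference quotient along a grid edge. Hence the extension is a monotone, piecewise linear sharing rule. Two monotone rules that agree on the grid $\{0,h,2h,\dots,M\}^n$ differ by at most $2nh$ on $[0,M]^n$, since both are within $nh$ of their value at the nearest grid point below.

\section{Networks of monotone agreements}

Our impossibility results hold in a more general model. An \emph{agreement} is any monotone sharing rule, with one incoming wire for each argument and one outgoing wire for each component. A \emph{network} consists of finitely many agreements, \emph{sources} and \emph{terminals}, joined by wires. A source puts a prescribed nonnegative amount on a single wire, and a terminal receives a single wire as its payoff. Cycles are allowed. The \emph{arity} of the network is the largest number of arguments of an agreement.

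A solution assigns nonnegative amounts to the wires so that all agreements are satisfied. Gains and replication are defined as before, with $n$ of the sources as the risky banks and $m$ of the terminals as the investors.

\subsection{Valuing uncertain payments}

Let $\Omega$ be a finite set of \emph{scenarios}, and let $\rho:2^\Omega\to\R$ be a set function. We always assume $\rho(\emptyset)=0$. The \emph{Choquet integral}, or Lov\'asz extension \cite{Lov}, assigns to a payment $y:\Omega\to\R_+$ the value
\[
\hr(y)=\int_0^\infty\rho(\{y>t\})\,dt .
\]
This function is continuous and linear on each of finitely many cones, so it is Lipschitz. For a constant $c\ge0$ we have $\hr(y+c)=\hr(y)+c\rho(\Omega)$. The function $\rho$ is \emph{submodular} if $\rho(A\cup B)+\rho(A\cap B)\le\rho(A)+\rho(B)$ for all $A,B$.

We say that a sharing rule $f$ \emph{respects} $\rho$ if for every $u=(u_1,\dots,u_n):\Omega\to\R_+^n$,
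\begin{equation}\label{eq:respect}
\sum_{j=1}^m\hr(f_j\circ u)\ \le\ \sum_{i=1}^n\hr(u_i).
\end{equation}
For example, let $\Omega=\{1,2\}$, and let $\rho$ be 1 on $\{1\}$ and 0 elsewhere. This function is submodular, and $\hr(y)=(y(1)-y(2))^+$. A rule that respects it is monotone. Conversely, every monotone rule satisfies
\begin{equation}\label{eq:cut}
\sum_j(f_j(a)-f_j(b))^+\le\sum_j\bigl(f_j(a\vee b)-f_j(b)\bigr)=\sum_i(a_i-b_i)^+ .
\end{equation}

\begin{lemma}\label{lem:network}
\emph{(i)} In any network, the payoffs are the same in all solutions, and they are nondecreasing in the amounts at the sources.

\emph{(ii)} Suppose that all monotone rules with at most $k$ arguments respect $\rho$. If a network of arity at most $k$ has solutions on $[0,M]^n$, then for every $u:\Omega\to[0,M]^n$,
\begin{equation}\label{eq:gains}
\sum_{\text{terminals }t}\hr(g_t\circ u)\ \le\ \sum_{i=1}^n\hr(u_i).
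\end{equation}
Moreover, every rule replicated by such networks respects $\rho$.
\end{lemma}

\begin{proof}
For (i), take two solutions and add up \eqref{eq:cut} over all agreements. A wire between two agreements appears once on each side, and cancels. This leaves $\sum_t(q_t-q'_t)^+\le\sum_s(e_s-e'_s)^+$, where $e$ and $e'$ are the amounts at the sources. Both claims follow.

For (ii), choose a solution for each $x=u(\omega)$, so that every wire carries a function on $\Omega$. Add up \eqref{eq:respect} over all agreements. After the same cancellation, the total value at the terminals is at most the total value at the sources. The constants $q_t(0)$ have the same sum as the constant parts of the sources. Removing them from both sides gives \eqref{eq:gains}.

Now let the network implement $f$ with error $\varepsilon$. By (i), we have $0\le g_t(x)\le g_t(M,\dots,M)$. Over the terminals that are not investors, these upper bounds add up to at most $\varepsilon$, by conservation of money. Since $\hr$ is Lipschitz, the left sides of \eqref{eq:respect} and \eqref{eq:gains} differ by $O(\varepsilon)$, with a constant that depends only on $\rho$ and $m$. Letting $\varepsilon\to0$ proves \eqref{eq:respect}.
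\end{proof}

\subsection{Covered systems as networks}

The payment on a CDS decreases when the reference entity does better, so a CDS is not an agreement. However, a covered CDS and the insured debt form one together.

\begin{lemma}\label{lem:gross}
For every covered system there is a network of arity at most 2, with one source and one terminal per bank, that has the following property. For any external assets, placed at the sources, every solution of the system yields a solution of the network with the same payoffs.
\end{lemma}

\begin{proof}
Split the debts so that each CDS of weight $\delta$ from $u$ to $v$ on $w$ is matched with its own debt of weight $\delta$ from $w$ to $v$. In the network, each bank first adds up its source and its incoming wires, two at a time. It then distributes the total by the priority rule, counting every outgoing contract \emph{at its full weight}, and sends the remainder to its terminal. This is a monotone rule with one argument.

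The wire of an unmatched debt leads to its creditor. The wires of a matched CDS and debt, with amounts $\alpha$ and $\beta$, lead to a common agreement. It refunds $\min(\alpha,\delta)\min(\beta,\delta)/\delta$ to $u$ and passes the rest to $v$. Both amounts are nondecreasing in $\alpha$ and $\beta$.

Given a solution of the system, put the amount $\varphi\delta$ on the wire of each contract, where $\varphi$ is the fraction paid on it. For a matched pair we get $\alpha=\varphi\delta$ and $\beta=r_w\delta$. The refund is $\varphi\delta r_w$. Hence the net payment of $u$ is $\varphi\delta(1-r_w)$, and $v$ receives $\delta r_w+\varphi\delta(1-r_w)$, exactly as in the system. So the accounts of every bank balance with its original payoff. Its fractions have the pattern required by the priority rule, so we have a solution of the network.
\end{proof}

\begin{theorem}\label{th:covered}
Every covered system is manipulation-proof.
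\end{theorem}

\begin{proof}
By Lemmas \ref{lem:gross} and \ref{lem:network}(i), a donation lowers no payoff. Now apply Lemma \ref{lem:donate}.
\end{proof}

The assumption that reference entities pay proportionally is needed here. Let $e_w=e_u=1$, and let $w$ owe a senior debt of 1 to $v$ and a junior debt of 1 to $u$. Let $u$ insure the debt held by $v$ with a CDS of weight 1. Then $r_w=\frac12$ and $q_u=\frac12$. By donating 1 to $w$, bank $u$ raises its payoff to 2.

\section{The power of covered systems}

We can now state the main result.

\begin{theorem}\label{th:main}
For a sharing rule $f$, the following are equivalent.
\begin{enumerate}
\item[(a)] Systems that contain only debts, in two priority classes, replicate $f$.
\item[(b)] Covered systems replicate $f$.
\item[(c)] Networks of arity at most 2 replicate $f$.
\item[(d)] The rule $f$ respects every submodular function on every finite set of scenarios.
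\end{enumerate}
\end{theorem}

Clearly (a) implies (b), and (b) implies (c) by Lemma \ref{lem:gross}. The next two subsections close the cycle.

\subsection{Agreements with two arguments}

By Lemma \ref{lem:network}(ii), the following lemma shows that (c) implies (d).

\begin{lemma}\label{lem:two}
Every monotone rule $f$ with at most two arguments respects every submodular function $\rho$.
\end{lemma}

\begin{proof}
We may assume that there are two arguments, by adding one that is passed to a new component. Given $u:\Omega\to\R_+^2$, let $G$ be a finite product grid that contains its image. The function $\sigma(A)=\rho(u^{-1}(A))$ is submodular on $G$, and $\hat\sigma(y)=\hr(y\circ u)$ for all $y:G\to\R_+$.

For $p\in G$, let $\up p=\{p'\in G:p'\ge p\}$. Working downwards from the top of $G$, choose real weights $\mu(p)$ so that $\mu(\up p)=\sigma(\up p)$ for every $p$. Here $\mu(A)=\sum_{p\in A}\mu(p)$.

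We claim that $\sigma(U)\le\mu(U)$ for every upward closed set $U\subseteq G$. Let $p_1,\dots,p_s$ be its minimal points, ordered by increasing first coordinate, and hence by decreasing second coordinate. For $s\le1$ we have equality. Otherwise, let $U'=\up p_1\cup\dots\cup\up p_{s-1}$. Then $U'\cap\up p_s=\up(p_{s-1}\vee p_s)$. By submodularity and induction on $s$,
\[
\sigma(U)\le\sigma(U')+\sigma(\up p_s)-\sigma(U'\cap\up p_s)\le\mu(U')+\mu(\up p_s)-\mu(U'\cap\up p_s)=\mu(U).
\]

It follows that $\hat\sigma(y)\le\sum_p\mu(p)y(p)$ for every nondecreasing $y:G\to\R_+$. Equality holds for the two coordinate functions, because their nonempty level sets have the form $\up p$. Therefore
\[
\sum_j\hr(f_j\circ u)\le\sum_p\mu(p)\,|f(p)|=\sum_p\mu(p)\,|p|=\hr(u_1)+\hr(u_2).\qedhere
\]
\end{proof}

\subsection{Turning inequalities into debts}\label{sec:debts}

The idea is that every consequence of submodularity is a sum of basic submodular inequalities, and each basic inequality can be carried out by a bank with one senior and one junior debt.

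\begin{proof}[Proof that (d) implies (a)]
By the example before \eqref{eq:cut}, the rule $f$ is monotone. Fix $M$, and a mesh $h$ such that $M/h$ is an integer. Let $\Omega=\{0,h,\dots,M\}^n$, and let $H_{i,s}=\{x\in\Omega:x_i\ge sh\}$ for $1\le s\le M/h$.

For a nonempty set $T\subseteq\Omega$, let $\alpha(T)=h$ if $T$ is one of the sets $H_{i,s}$, and $\alpha(T)=0$ otherwise. Let $\beta_j(T)$ be the length of the set of those $t\ge0$ for which $\{x\in\Omega:f_j(x)>t\}=T$. Then $f_j=\sum_T\beta_j(T)\one_T$ on $\Omega$. With $u(x)=x$, condition (d) says that
\[
\sum_T\Bigl(\sum_j\beta_j(T)-\alpha(T)\Bigr)\rho(T)\le0
\]
for every submodular $\rho$. Submodularity is a finite system of homogeneous linear inequalities, one for each unordered pair $\{A,B\}$ of sets that are incomparable under inclusion. By Farkas' lemma, there are numbers $\lambda_{AB}\ge0$, indexed by these pairs, such that every nonempty $T$ satisfies
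\begin{equation}\label{eq:balance}
\alpha(T)+\sum_{A\cup B=T}\lambda_{AB}+\sum_{A\cap B=T}\lambda_{AB}\ =\ \sum_j\beta_j(T)+\sum_B\lambda_{TB}.
\end{equation}

We read \eqref{eq:balance} as the balance sheet of a bank $b_T$. The system has no external assets other than $x$, and it has the following debts.
\begin{itemize}
\item Risky bank $i$ is the first bank of a chain $z_{i,1},\dots,z_{i,M/h}$. Bank $z_{i,s}$ owes a senior debt of $h$ to $b_{H_{i,s}}$, and a junior debt of $M$ to the next bank of the chain, if there is one.
\item For each pair $\{A,B\}$, both $b_A$ and $b_B$ owe $\lambda_{AB}$ to a new bank $c_{AB}$. This bank owes a senior debt of $\lambda_{AB}$ to $b_{A\cup B}$. If $A\cap B\ne\emptyset$, it also owes a junior debt of $\lambda_{AB}$ to $b_{A\cap B}$. See Figure \ref{fig:uncross}.
\item Bank $b_T$ owes $\beta_j(T)$ to investor $j$. All debts of $b_T$ are in one class.
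\end{itemize}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[bank/.style={circle,draw,minimum size=11mm,inner sep=0pt},debt/.style={-latex,very thick,blue}]
\node[bank] (a) at (0,0.9) {$b_A$};
\node[bank] (b) at (0,-0.9) {$b_B$};
\node[bank] (c) at (2.8,0) {$c_{AB}$};
\node[bank] (u) at (5.8,0.9) {$b_{A\cup B}$};
\node[bank] (i) at (5.8,-0.9) {$b_{A\cap B}$};
\draw[debt] (a)--(c);
\draw[debt] (b)--(c);
\draw[debt] (c)--node[above,sloped,black]{senior}(u);
\draw[debt] (c)--node[below,sloped,black]{junior}(i);
\end{tikzpicture}
\caption{A submodular inequality as a bank. All four debts have weight $\lambda_{AB}$.}
\label{fig:uncross}
\end{figure}

Fix $x\in\Omega$. Let $b_T$ pay in full if $x\in T$, and nothing otherwise. Bank $z_{i,s}$ has assets $(x_i-(s-1)h)^+$, so it pays $h\one_{H_{i,s}}(x)$ on its senior debt. Bank $c_{AB}$ receives $\lambda_{AB}(\one_A(x)+\one_B(x))$. It therefore pays $\lambda_{AB}\one_{A\cup B}(x)$ on its senior debt and $\lambda_{AB}\one_{A\cap B}(x)$ on its junior debt.

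The assets of $b_T$ are thus $\one_T(x)$ times the left side of \eqref{eq:balance}, and its liabilities are the right side. So these payments form a solution, in which investor $j$ receives $f_j(x)$. The system may have cycles and further solutions, but by Lemmas \ref{lem:gross} and \ref{lem:network}(i), they all have the same payoffs.

For $x$ off the grid, a solution exists by Brouwer's theorem, since the payments are bounded and depend continuously on the assets. The payoffs of all banks form a monotone sharing rule that agrees with $(f,0,\dots,0)$ on the grid. Hence the error is at most $2nh$, which can be made arbitrarily small.
\end{proof}

This completes the proof of Theorem \ref{th:main}. Together with Lemma \ref{lem:two}, it gives the following.

\begin{corollary}\label{cor:two}
With at most two risky banks, debts in two priority classes replicate every monotone sharing rule.
\end{corollary}

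\section{Beyond covered systems}

We now show that the restriction to covered systems removes more than is needed to prevent manipulation.

\subsection{Using naked CDSs safely}

\begin{theorem}\label{th:naked}
Manipulation-proof systems replicate a sharing rule if and only if it is monotone. They implement every monotone, piecewise linear rule with error 0 on any box $[0,M]^n$.
\end{theorem}

We compute the rule with a circuit of banks. The difficulty is that a coalition can also donate to the gates, so we design the gates to make this benefit every investor.

\begin{proof}
If $x\le y$, then $S(y)$ arises from $S(x)$ by a donation. By Lemma \ref{lem:donate}, the gains in a manipulation-proof system are nondecreasing, and so are their limits. For the converse, we may assume by interpolation that $f$ is piecewise linear. Let $s_j(x)=f_j(x)-|x|/m$. Then $\sum_js_j=0$, and $-nM\le s_j\le nM$ on the box.

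\emph{The circuit.} We use gates of the form $y\mapsto\min\bigl(1,\,b+\sum_tw_t(1-y_t)\bigr)$, with $b,w_t\ge0$ and arguments in $[0,1]$. They compute $1-y$, and hence nonnegative affine combinations capped at 1, as well as $(y-c)^+=1-\min(1,c+1-y)$ for $c\ge0$. After rescaling, they compute any affine function clipped to $[0,1]$, and therefore also maxima and minima. Every continuous piecewise linear function on a box is a maximum of minima of affine functions \cite{Ovc}. So there is an acyclic circuit with inputs $x_i/M$ that has, for each $j\ge2$, a gate with value $\frac12-s_j(x)/(2nM)$.

\emph{The system.} A contract with \emph{the pool} stands for $m$ contracts, one with each investor, that share its weight equally. Risky bank $i$ has external assets $x_i$ and owes $M$ to the pool, so its recovery rate is $x_i/M$.

Let $W$ be a large number. For each gate we create two banks $\gamma'$ and $\gamma$, where $\gamma$ represents the value of the gate. Bank $\gamma'$ has external assets $Wb$. For each $t$, it holds a CDS of weight $Ww_t$ from the pool, on the bank that represents the $t$-th argument. It owes a senior debt of $W$ to $\gamma$ and a junior debt of $W(b+\sum_tw_t)$ to the pool. Bank $\gamma$ has no external assets and owes $W$ to the pool. For $j\ge2$, investor 1 also writes a CDS of weight $2nM$ to investor $j$, on the bank that represents the output for $j$. Every investor has enough external assets to pay all its contracts at full weight.

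For any donation, the solution is determined gate by gate. Without donations, $r_\gamma$ is the value of the gate, and only investors have a positive payoff. Through the pool, each investor thus receives a net amount of $|x|/m$ plus a constant. Investor 1 also pays $nM+s_j(x)$ to each investor $j\ge2$. Hence the gains of the investors are exactly $f(x)$.

\emph{Donations.} All reference entities pay proportionally. By Lemma \ref{lem:donate}, it suffices to show that a donation $d$ to $S(x)$ harms no investor. Donations to investors are simply kept. The liabilities of any other bank $v$ are at least its assets without $d_v$, so its payoff is at most $d_v$. Lowering $d_v$ by this payoff changes no payment. We may therefore assume that all these payoffs are still 0. In particular, the donations to the risky banks move $x$ to some $x'\ge x$ in the box.

Let $\tau$ be the total donation to the gate banks. Each $r_\gamma$ differs by at most $\tau/W$ from the value of its gate on the current arguments. The gates are Lipschitz and the circuit is acyclic. So the payments between investors differ from those in $S(x')$ by at most $K\tau/W$ in total, where $K$ does not depend on $W$, $x$ or $d$. On the other hand, each investor receives an additional $\tau/m$ through the pool. For $W\ge mK$, each investor gets at least its payoff in $S(x')$. As $f$ is monotone, this is at least its payoff in $S(x)$.
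\end{proof}

\subsection{Three risky banks}

By Corollary \ref{cor:two}, naked CDSs add nothing to manipulation-proof systems with two risky banks. This is the exact threshold.

\begin{theorem}\label{th:three}
There is a monotone, piecewise linear sharing rule with three arguments that covered systems do not replicate.
\end{theorem}

The proof uses a submodular function that singles out one event.

\begin{lemma}\label{lem:peak}
For every nonempty $\Gamma\subseteq\Omega$, there are a submodular function $\rho$ and a number $\kappa$ such that $\rho(\Gamma)=\kappa+1$, and $\rho(A)=\kappa$ for every $A$ that is incomparable with $\Gamma$.
\end{lemma}

\begin{proof}
With sums over unordered pairs of distinct points, let
\[
\rho(A)=\one[A=\Gamma]+\sum_{\{p,p'\}\subseteq\Gamma}\one\bigl[A\not\subseteq\Gamma\setminus\{p,p'\}\bigr]-\sum_{\{p,p'\}\subseteq\Omega\setminus\Gamma}\one\bigl[A\supseteq\Gamma\cup\{p,p'\}\bigr].
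\]
Then $\rho(\emptyset)=0$, and the stated values hold with $\kappa=\binom{|\Gamma|}{2}$. Each term of the two sums, taken with its sign, is submodular. The term $\one[A=\Gamma]$ violates the inequality for incomparable sets $A,B$ only if $A\cup B=\Gamma$ or $A\cap B=\Gamma$, and then by exactly 1. In either case, pick $p\in A\setminus B$ and $p'\in B\setminus A$. The term of the pair $\{p,p'\}$ satisfies the inequality with a slack of 1.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:three}]
Let $\Omega=\{0,1,2,3,4\}^3$. For $1\le a\le4$, let $X_a$, $Y_a$ and $Z_a$ be the sets where the first, second and third coordinate is at least $a$. We identify sets with their indicator functions, so products are intersections. The subscript ``cyc'' refers to the three cyclic shifts under $X\to Y\to Z\to X$. Define
\[
\Gamma=\bigcup_{\rm cyc}\,(X_1Y_2Z_2\cup X_1Y_4).
\]
Any two of the three shifts of $X_1Y_2Z_2$ intersect in $X_2Y_2Z_2$. Outside their union, the shifts of $X_1Y_4$ are disjoint. The set $X_1Y_4$ meets this union in $X_2Y_4Z_1\cup X_1Y_4Z_2$. Hence
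\begin{equation}\label{eq:gamma}
\Gamma=\sum_{\rm cyc}E-2X_2Y_2Z_2,\qquad E=X_1Y_2Z_2+X_1Y_4-X_2Y_4Z_1-X_1Y_4Z_2+X_2Y_4Z_2 .
\end{equation}

Consider the following upward closed sets. The last two columns give a point in each set difference, so all of these sets are incomparable with $\Gamma$. Since $\Gamma$ is invariant under cyclic shifts, the same holds for their shifts.

\begin{center}\small
\begin{tabular}{llcc}
\toprule
set $U$ & indicator function & $U\setminus\Gamma$ & $\Gamma\setminus U$\\
\midrule
$X_a$ & $X_a$ & $(4,3,0)$ & $(0,1,4)$\\
$U_1=X_2Y_4Z_1\cup Z_2$ & $Z_2+X_2Y_4Z_1-X_2Y_4Z_2$ & $(0,4,3)$ & $(1,4,0)$\\
$U_2=Y_4\cup Y_2(X_1\cup Z_2)$ & $Y_4+(Y_2-Y_4)(X_1+Z_2-X_1Z_2)$ & $(0,4,3)$ & $(0,1,4)$\\
$U_3=X_1\cup Y_2$ & $X_1+Y_2-X_1Y_2$ & $(0,4,3)$ & $(0,1,4)$\\
$U_4=Y_2\cup Z_2$ & $Y_2+Z_2-Y_2Z_2$ & $(0,4,3)$ & $(4,0,1)$\\
$U_5=Y_4Z_2$ & $Y_4Z_2$ & $(0,4,3)$ & $(1,4,0)$\\
$U_6=X_2Y_2Z_2\cup X_3Y_3$ & $X_2Y_2Z_2+X_3Y_3-X_3Y_3Z_2$ & $(4,3,0)$ & $(1,4,0)$\\
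$U_7=X_3\cup Y_3\cup Z_2$ & $1-(1-X_3)(1-Y_3)(1-Z_2)$ & $(4,3,0)$ & $(2,2,1)$\\
$U_8=X_3Z_2$ & $X_3Z_2$ & $(3,0,4)$ & $(1,4,0)$\\
$U_9=Y_3Z_2$ & $Y_3Z_2$ & $(0,4,3)$ & $(1,4,0)$\\
\bottomrule
\end{tabular}
\end{center}

Adding up the second column gives
\begin{align*}
U_1+\dots+U_5&=X_1+2Y_2+2Z_2+Y_4-E,\\
U_6+\dots+U_9&=X_3+Y_3+Z_2+X_2Y_2Z_2 .
\end{align*}
Together with \eqref{eq:gamma}, this yields
\begin{equation}\label{eq:identity}
\Gamma+\sum_{\rm cyc}(U_1+\dots+U_5)+2(U_6+\dots+U_9)+Z_3\ =\ u_1+u_2+u_3,
\end{equation}
where
\[
u_1=X_1+4X_2+2X_3+X_4,\quad u_2=Y_1+4Y_2+2Y_3+Y_4,\quad u_3=Z_1+6Z_2+Z_3+Z_4 .
\]

The map $u$ is an order isomorphism from $\Omega$ to the grid $\{0,1,5,7,8\}^2\times\{0,1,7,8,9\}$. The left side of \eqref{eq:identity} is a sum of 25 upward closed sets, counted with multiplicity. Create one investor for each of them, who receives 1 at $u(\omega)$ if $\omega$ lies in the set, and 0 otherwise. By \eqref{eq:identity}, this is a monotone sharing rule on the grid. Let $f$ be its extension.

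Now take $\rho$ from Lemma \ref{lem:peak}. One of the 25 sets is $\Gamma$. The other 24, and all nonempty level sets of the $u_i$, are incomparable with $\Gamma$. Hence
\[
\sum_j\hr(f_j\circ u)=25\kappa+1>(8+8+9)\kappa=\sum_i\hr(u_i).
\]
By Theorem \ref{th:main}, covered systems do not replicate $f$.
\end{proof}

The proof of Lemma \ref{lem:network} only uses a box that contains the image of $u$. So there is an $\varepsilon>0$ such that no covered system, of any size, implements this rule with error $\varepsilon$ on $[0,9]^3$. By Theorem \ref{th:naked}, a manipulation-proof system implements it there exactly.

\subsection{Many risky banks}

With more risky banks, the gap becomes large.

\begin{theorem}\label{th:many}
There is a constant $c>0$ such that for infinitely many $n$, there is a monotone rule $f:\R_+^n\to\R_+^2$ with the following properties. On $\{0,1\}^n$, the component $f_1$ only takes the values 0 and 1. In every covered system, the gain of the first investor differs from $f_1$ by at least $\frac12(1-n2^{-cn})$ at some point of $\{0,1\}^n$.
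\end{theorem}

\begin{proof}
Let $B$ be a monotone Boolean function on $\Omega=\{0,1\}^n$. Let $R$ be a real matrix with rows indexed by $B^{-1}(1)$ and columns indexed by $B^{-1}(0)$. For $A\subseteq\Omega$, let $\rho(A)$ be the rank of the submatrix formed by the rows in $A$ and the columns outside $A$. This function is submodular \cite{Raz}. Pitassi and Robere \cite{PR} proved that for some $c>0$ and infinitely many $n$, one can choose $B$ and $R\ne0$ so that
\[
\operatorname{rank}R\ \ge\ 2^{cn}\max_i\rho(\{x:x_i=1\}).
\]

The map $x\mapsto(B(x),|x|-B(x))$ is a monotone sharing rule on $\Omega$, since $B(0)=0$ and raising one coordinate raises $B$ by 0 or 1. Let $f$ be its extension. In a covered system, let $\theta$ be the minimum of $g_1$ on $B^{-1}(1)$ minus its maximum on $B^{-1}(0)$. If $\theta>0$, then $\{g_1>t\}=B^{-1}(1)$ for an interval of values $t$ of length $\theta$. Since $\rho\ge0$, inequality \eqref{eq:gains} gives $\theta\operatorname{rank}R\le n2^{-cn}\operatorname{rank}R$. So $\theta\le n2^{-cn}$ in any case. An error of at most $\eta$ on all of $\Omega$ implies $\theta\ge1-2\eta$, and the claim follows.
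\end{proof}

\subsection{Allowing larger agreements}\label{sec:arity}

One could add the rule of Theorem \ref{th:three} to the list of permitted contracts. By Lemma \ref{lem:network}(i), donations would still harm nobody. Our last result shows that such a list is never complete as long as the arity is bounded.

\begin{theorem}\label{th:arity}
For every $k\ge1$, there is a monotone, piecewise linear sharing rule that networks of arity at most $k$ do not replicate.
\end{theorem}

Let $D=5k$ and $\Omega=\{1,2,3\}^{3D}$. A \emph{line} is a set of three points obtained by fixing all coordinates but one. Each point lies on $3D$ lines, so the set $\mathcal L$ of all lines has size $D|\Omega|$. Two distinct lines share at most one point. A family of pairwise intersecting lines has a common point, because any two of them that fix a coordinate fix it to the same value. Let $\nu(A)$ be the number of lines contained in $A$, and define
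\[
\rho(A)=\begin{cases}D|A|-\nu(A),&\text{if }|A|\le6,\\ 6D,&\text{if }|A|\ge7.\end{cases}
\]
By Lemma \ref{lem:network}(ii), the theorem follows from the next two lemmas. The first one rests on the fact that $k$ payments can single out only a few lines, and these can be accounted for by inequality \eqref{eq:cut}.

\begin{lemma}
Every monotone rule $f$ with at most $k$ arguments respects $\rho$.
\end{lemma}

\begin{proof}
Fix the arguments $u_i:\Omega\to\R_+$. Let $\mathcal H$ be the set of lines that lie in some level set $\{u_i>t\}$ with at most six points. The level sets of each $u_i$ are nested, and six points contain at most $\binom62/3=5$ lines. Hence $|\mathcal H|\le D$, and the weights $w(\omega)=D-|\{L\in\mathcal H:\omega\in L\}|$ are nonnegative.

We add a scenario for each line of $\mathcal H$, and one further scenario $*$. For a nonnegative function $y$ on $\Omega'=\Omega\cup\mathcal H\cup\{*\}$, let
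\[
\Phi(y)=6D\,y(*)+\sum_{\omega\in\Omega}w(\omega)\bigl(y(\omega)-y(*)\bigr)^+
+\sum_{L\in\mathcal H}\Bigl[2\bigl(y(L)-y(*)\bigr)^++\sum_{\omega\in L}\bigl(y(\omega)-y(L)\bigr)^+\Bigr].
\]
Term by term, $\Phi(y)=\int_0^\infty\Phi(\one_{\{y>t\}})\,dt$. Take a set $B\subseteq\Omega'$, and let $A=B\cap\Omega$.
\begin{itemize}
\item If $*\in B$, then $\Phi(\one_B)\ge6D\ge\rho(A)$. The first inequality is tight if $\mathcal H\subseteq B$.
\item If $*\notin B$, then the bracket of $L$ equals 2 when $L\in B$, and $|A\cap L|$ otherwise. It is therefore at least $|A\cap L|-\one[L\subseteq A]$, and
\[
\Phi(\one_B)\ \ge\ D|A|-|\{L\in\mathcal H:L\subseteq A\}|\ \ge\ \rho(A).
\]
For $|A|\ge7$, the last step uses $|\mathcal H|\le D$. The first step is tight if $B$ contains exactly those lines of $\mathcal H$ that lie in $A$.
\end{itemize}
Thus $\Phi(y)\ge\hr(y|_\Omega)$ for every $y$.

Extend each $u_i$ to a function $u_i'$ on $\Omega'$. Let $u_i'(*)$ be the seventh largest value of $u_i$, counted with multiplicity, and let $u_i'(L)=\max\bigl(u_i'(*),\min_{\omega\in L}u_i(\omega)\bigr)$. Consider a level set $B$ of $u_i'$, and $A=B\cap\Omega$. If $|A|\ge7$, then $B$ contains $*$ and all of $\mathcal H$. If $|A|\le6$, then $*\notin B$, all lines inside $A$ belong to $\mathcal H$, and $B$ contains exactly these lines. In both cases $\Phi(\one_B)=\rho(A)$. Hence $\Phi(u_i')=\hr(u_i)$.

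Finally, apply conservation of money to the first term of $\Phi$, and \eqref{eq:cut} to each of the others. We get
\[
\sum_j\hr(f_j\circ u)\le\sum_j\Phi(f_j\circ u')\le\sum_i\Phi(u_i')=\sum_i\hr(u_i).\qedhere
\]
\end{proof}

\begin{lemma}
Some monotone, piecewise linear rule with $|\mathcal L|$ arguments does not respect $\rho$.
\end{lemma}

\begin{proof}
Take a Boolean variable $x_L$ for each line, and let $x_Q=\prod_{L\in Q}x_L$ for $Q\subseteq\mathcal L$. In scenario $\omega$ we set $x_L=\one[\omega\in L]$. The \emph{value} of a Boolean function is $\rho$ of the set of scenarios in which it equals 1. For example, $x_L$ has value $3D-1$.

Let $O$ be the disjunction of all variables, which has value $6D$. For $\omega\in\Omega$ and $2\le s\le3D$, let $T_{\omega,s}$ indicate that at least $s$ lines through $\omega$ have $x_L=1$. This holds only in scenario $\omega$, so $T_{\omega,s}$ has value $D$. Consider the multilinear expansion
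\begin{equation}\label{eq:expand}
\sum_Lx_L-O-\sum_{\omega,s}T_{\omega,s}\ =\ \sum_Qc_Qx_Q .
\end{equation}
Suppose that $t$ variables equal 1, and that their lines have a common point. Then the left side is $t-\one[t\ge1]-(t-1)^+=0$. By induction on $|Q|$, we get $c_Q=0$ whenever the lines of $Q$ have a common point, including $Q=\emptyset$. So if $c_Q\ne0$, then $Q$ contains two disjoint lines, and $x_Q$ has value 0.

Write such a set as $Q=\{L_1,\dots,L_t\}$, with $L_1\cap L_2=\emptyset$. Repeated use of the Boolean identity $a+b=ab+(a\vee b)$ gives
\begin{equation}\label{eq:neutral}
\sum_{s=1}^tx_{L_s}\ =\ x_Q+\sum_{s=2}^t\bigl(x_{L_1}\cdots x_{L_{s-1}}\vee x_{L_s}\bigr).
\end{equation}
The term for $s=2$ holds on $L_1\cup L_2$. This set has six points and contains no third line, so its value is $2(3D-1)$. For $s\ge3$, the term holds exactly on $L_s$. Hence the two sides of \eqref{eq:neutral} have the same total value.

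Move $O$ and the $T_{\omega,s}$ to the right side of \eqref{eq:expand}. For each $Q$ with $c_Q<0$, add $|c_Q|$ times \eqref{eq:neutral}, which cancels the term $c_Qx_Q$. The result expresses $\sum_La_Lx_L$, for some numbers $a_L\ge1$, as a sum of positive multiples of monotone Boolean functions. These summands define a monotone sharing rule on the grid $\prod_L\{0,a_L\}$. Let $f$ be its extension, and let $u_L=a_L\one_L$.

The remaining terms $c_Qx_Q$ have value 0, and the copies of \eqref{eq:neutral} contribute equally to both sides. Therefore
\[
\sum_j\hr(f_j\circ u)-\sum_L\hr(u_L)=6D+|\Omega|(3D-1)D-|\mathcal L|(3D-1)=6D>0.\qedhere
\]
\end{proof}

\end{document}
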